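# Near-Optimal Greedy Interpolation of Passive Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the choice of points and directions for passivity-preserving tangential interpolation of a strictly passive system. The error is measured by a relative $H_2$-type integral, the mismatch entropy. We show that a greedy pivoting rule for the Pick matrix, with candidates in the whole right half plane, competes with every strictly passive reduced model. For each $k$, after $O(k\ell\log(1/\delta))$ steps of at most two states each, the error exceeds the best error of order $k$ by at most $\delta$ times the initial error. Here $\ell=\min\{k,1+\log\kappa\}$, where $\kappa$ is a condition number of the spectral factorization. The implied constant is absolute. Hence $O(k^2\log(1/\delta))$ steps suffice, whatever the state dimension, the number of ports, the poles and the passivity margin. Multiport examples show that the factor $k\ell$ is sharp for this rule. Applied to a shifted system, the rule retains any passivity radius below the optimal one, with the same guarantee on the shifted axis.

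**Novelty statement.**

- A selection rule for passive interpolation is proved to be near-optimal, in the mismatch entropy, among all strictly passive models.
- The bound stays finite as the passivity margin tends to zero.
- Its dependence on the comparison order and on the margin is sharp up to a constant.

## 1 Introduction

The systems in this paper have real coefficients, $n$ states and $m$ ports:
$$\dot x=Ax+Bu,\qquad y=Cx+Du,\qquad Z(s)=D+C(sI-A)^{-1}B .$$
They are strictly passive, and we look for passive interpolants $\hat Z$ of low order.

Antoulas [2] and Sorensen [22] showed that interpolation at spectral zeros preserves passivity. Which zeros to keep has been decided by heuristics, such as the dominance criterion of [14]. Benner, Goyal and Van Dooren [7] introduced a shift that guarantees a passivity radius, and selected the zeros by a Cholesky factorization with pivoting. In their experiments the error remained far from optimal. They named two restrictions that may account for this: the model has to be passive, and it has to interpolate at special points.

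Fanizza et al. [11] identified the spectral zero model with the maximum entropy solution of a Nevanlinna–Pick problem, and observed that tuning the points can improve it. Greedy selection rules are common in model reduction [1, 4, 18], and adaptive Fourier decomposition [21] is the linear, scalar counterpart of the rule studied here. We know of no earlier result that compares a greedy passive interpolant with the best passive model of a given order.

We prove three results.

1. Pivoting over the whole right half plane produces strictly passive interpolants $\hat Z_j$ of order at most $2j$ such that, for all $j$ and all $k\ge1$,
$$\mathcal E(Z,\hat Z_j)\le \inf_{\deg\tilde Z\le k}\mathcal E(Z,\tilde Z)+\exp\Big(-\frac{j}{c\,k\min\{k,\log(e\kappa)\}}\Big)\,\mathcal E(Z,D).$$
Here $\mathcal E$ is the mismatch entropy, the infimum is over strictly passive $\tilde Z$, and $c$ is an absolute constant. The rule uses neither $k$ nor a certificate of passivity for $Z$.
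2. The bound applies to the shifted systems of [7], uniformly as the shift approaches its limiting value.
3. The exponent is sharp up to a constant. No bound of this kind holds if the points are restricted to the spectral zeros of $Z$.

The main step is to show that one well-chosen point gains at least a fraction $1/(ck\ell)$ of what any $k$ points can gain together. Passing from such an inequality to a greedy guarantee is the submodularity ratio argument of Das and Kempe [8]. The usual estimates of that ratio use the smallest eigenvalues of a Gram matrix. They give nothing here, because Pick matrices can be arbitrarily close to singular.

We use the following notation. We write $F^*(s)=F^{\mathsf T}(-s)$, which equals $F(s)^{\mathsf H}$ on the imaginary axis, and
$$\mathcal I f=\frac1{2\pi}\int_{\mathbb R} f(i\omega)\,d\omega,\qquad \langle F,G\rangle=\mathcal I\operatorname{tr}FG^*,\qquad \|F\|_2^2=\langle F,F\rangle .$$
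The spectral norm is $\|\cdot\|$, and $\|F\|_\infty$ is its supremum on the axis. A point $\lambda$ of the right half plane has real part $x>0$, and $\mathcal Pf(\lambda)=2x\,\mathcal I\big(f/|\lambda-i\omega|^2\big)$ is the Poisson extension. Stable means asymptotically stable. The set $\mathcal R_k$ consists of the real, stable, strictly proper $m\times m$ rational matrices of McMillan degree at most $k$. A real rational $G$ is called *outer* if $G$ and $G^{-1}$ are stable and $G(\infty)=I$. Finally, $a\lesssim b$ means $a\le cb$ with an absolute constant $c$.

Sections 2 and 3 prepare the error measure and the interpolants. Section 4 proves the inequality between one point and $k$ points, and Section 5 derives the main theorem. Section 6 treats the passivity radius, Section 7 gives the examples, and Section 8 concludes.

## 2 Passive systems and the mismatch entropy

A model $\mathcal M=\{A,B,C,D\}$, not necessarily minimal, is *strictly passive* if $A$ is stable and $\Phi:=Z+Z^*$ is positive definite on the imaginary axis, including infinity. After a constant congruence of $Z$ we may assume $D+D^{\mathsf T}=I$. We do so except in Section 6. Put
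$$Y:=Z-D,\qquad \Phi=I+Y+Y^*,\qquad S:=(I+Y)^{-1}Y .$$
Then $I+Y$ is outer, and the scattering function $S$ is stable with $\|S\|_\infty<1$.

We often use that $\mathcal If=0$ when $f$ is analytic in one of the closed half planes and is $O(s^{-2})$. Applied to $\log\det G-\operatorname{tr}(G-I)$, this gives
$$\mathcal I\log|\det G|=\mathcal I\operatorname{Re}\operatorname{tr}(G-I)\qquad\text{for outer }G. \tag{2.1}$$

By the strict positive real lemma [24], $\mathcal M$ is strictly passive if and only if
$$AP+PA^{\mathsf T}+KK^{\mathsf T}=0,\qquad K:=B-PC^{\mathsf T}, \tag{2.2}$$
has a solution $P\succeq0$ for which $A_c:=A-KC$ is stable. In that case $H:=I+C(sI-A)^{-1}K$ is outer, and
$$\Phi=HH^*,\qquad H^{-1}=I-C(sI-A_c)^{-1}K .$$

Let $\Sigma$ be the observability Gramian of $(A_c,C)$, and define
$$\kappa=\kappa(\mathcal M):=1+\lambda_{\max}(\Sigma P).$$
For a minimal model, $\kappa=1/(1-\pi_1^2)$, where $\pi_1$ is the largest positive real characteristic value. Since $C(sI-A_c)^{-1}=H^{-1}C(sI-A)^{-1}$ and the Hankel norm of $H$ is at most $\|H\|_\infty$, we have
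$$\kappa\le1+\|\Phi\|_\infty\|\Phi^{-1}\|_\infty . \tag{2.3}$$

**Definition 1.** For strictly passive $Z$ and $\tilde Z$, let $\Delta:=\Phi^{-1/2}(Z-\tilde Z)\tilde\Phi^{-1/2}$ on the imaginary axis. Their *mismatch entropy* is
$$\mathcal E(Z,\tilde Z):=\mathcal I\log\det(I+\Delta\Delta^{\mathsf H}).$$
We write $\mathcal E_k(Z)$ for its infimum over all real strictly passive $\tilde Z$ of degree at most $k$.

This quantity is invariant under constant congruences, and it is finite only if $\tilde Z(\infty)=D$. Put $\Psi:=Z+\tilde Z^*=(Z-\tilde Z)+\tilde\Phi$. Then $\Psi\tilde\Phi^{-1}\Psi^*=\Phi+(Z-\tilde Z)\tilde\Phi^{-1}(Z-\tilde Z)^*$, and therefore
$$\mathcal E(Z,\tilde Z)=\mathcal I\log\frac{|\det\Psi|^2}{\det\Phi\,\det\tilde\Phi}=\mathcal E(\tilde Z,Z). \tag{2.4}$$
For $m=1$ the integrand is the mismatch loss of a load $Z$ driven by a source matched to $\tilde Z$. The next lemma relates $\mathcal E$ to the $H_2$ error.

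**Lemma 1.** *If $\tilde Z(\infty)=D$, then*
$$\tfrac25\|S-\tilde S\|_2^2\le\mathcal E(Z,\tilde Z)\le\frac{\|S-\tilde S\|_2^2}{(1-\|S\|_\infty^2)(1-\|\tilde S\|_\infty^2)} .$$

*Proof.* We have $S-\tilde S=T_1\Delta T_2$ with $T_1=(I+Y)^{-1}\Phi^{1/2}$ and $T_2=\tilde\Phi^{1/2}(I+\tilde Y)^{-1}$. These factors satisfy $T_1T_1^{\mathsf H}=I-SS^{\mathsf H}$ and $T_2^{\mathsf H}T_2=I-\tilde S^{\mathsf H}\tilde S$. The upper bound follows from $\log(1+t)\le t$. The lower bound follows from
$$\sigma_i(S-\tilde S)^2\le\min\{4,\sigma_i(\Delta)^2\}\le\tfrac52\log\big(1+\sigma_i(\Delta)^2\big).\qquad\square$$

We will bound $\mathcal E$ from below by a quadratic functional. For stable, strictly proper $F$ define
$$J_Z(F):=\mathcal E(Z,D)+2\langle F,Y\rangle+\langle F\Phi,F\rangle .$$

**Lemma 2.** *Let $\tilde Z$ be strictly passive of degree at most $k$, with $\tilde Z(\infty)=D$. There is an $F\in\mathcal R_k$ such that $G:=I+F$ and $\Psi G^*$ are outer. For any such $F$,*
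$$\mathcal E(Z,\tilde Z)=J_Z(F)+J_{\tilde Z}(F)\ge J_Z(F).$$

*Proof.* A rational matrix with positive definite Hermitian part on the extended axis has a canonical Wiener–Hopf factorization [3]. Thus $\Psi=\Psi_+\Psi_-$ with $\Psi_+$ and $\Psi_-^*$ outer. The factors are real by uniqueness. The poles of $\Psi_-=\Psi_+^{-1}\Psi$ are those of $\Psi$ in the right half plane, with the same multiplicities. Hence $\deg\Psi_-\le k$, and we can take $G=(\Psi_-^*)^{-1}$.

By (2.4) and (2.1), $\mathcal E(Z,D)=\mathcal I[\operatorname{tr}(\Phi-I)-\log\det\Phi]$. Expanding $G\Phi G^*$ and using (2.1) again gives, for any outer $G=I+F$,
$$J_Z(F)=\mathcal I\big[\operatorname{tr}(G\Phi G^*-I)-\log\det G\Phi G^*\big]\ge0 . \tag{2.5}$$

Add (2.5) for $Z$ and for $\tilde Z$. We have $\Phi+\tilde\Phi=\Psi+\Psi^*$, and $G\Psi G^*$ is outer. By (2.1) the trace terms therefore contribute $2\,\mathcal I\log|\det G\Psi G^*|$. The terms in $\det G$ cancel, and (2.4) remains. $\square$

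The number $\kappa$ enters only through the following form of the matrix $A_2$ condition, cf. [23].

**Lemma 3.** *In the right half plane, $\mathcal P(\Phi^{-1})\preceq\kappa^2(\mathcal P\Phi)^{-1}$.*

*Proof.* Let $T_1=\sqrt{2x}\,C(\lambda I-A_c)^{-1}$ and $T_2=\sqrt{2x}\,(\lambda I-A)^{-1}K$. The Cauchy–Schwarz inequality for Laplace integrals gives $T_1^{\mathsf H}T_1\preceq\Sigma$ and $T_2T_2^{\mathsf H}\preceq P$.

The matrix $\mathcal P\Phi(\lambda)-H(\lambda)H(\lambda)^{\mathsf H}$ is $2x$ times the Gram matrix of
$$\frac{H(s)-H(\lambda)}{s-\lambda}=-C(\lambda I-A)^{-1}(sI-A)^{-1}K .$$
Also, $C(\lambda I-A)^{-1}=H(\lambda)C(\lambda I-A_c)^{-1}$. This and the dual computation for $H^{-1}$ give
$$\mathcal P\Phi(\lambda)=H(\lambda)(I+T_1PT_1^{\mathsf H})H(\lambda)^{\mathsf H},$$
$$\mathcal P(\Phi^{-1})(\lambda)=H(\lambda)^{-\mathsf H}(I+T_2^{\mathsf H}\Sigma T_2)H(\lambda)^{-1}.$$
Both middle factors are at most $\kappa I$, which proves the claim. $\square$

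## 3 Passive interpolation at arbitrary points

This section puts the maximum entropy interpolant and the Schur recursion in the state-space form that we need. The constructions are known. See [6, 11] for the interpolant, [9] for Schur recursions and their error formulas, and [5, 16] for residual Riccati equations.

*Data of order $\hat n$* are a real observable pair $(R,W)$, where $W\in\mathbb R^{m\times\hat n}$ and the spectrum of $R\in\mathbb R^{\hat n\times\hat n}$ lies in the open right half plane. Define $V$, $\hat C$ and the *Pick matrix* $\hat X$ by
$$AV+BW=VR,\qquad \hat C=CV, \tag{3.1}$$
$$R^{\mathsf T}\hat X+\hat XR=W^{\mathsf T}W+W^{\mathsf T}\hat C+\hat C^{\mathsf T}W . \tag{3.2}$$

With $E(s):=(sI+R^{\mathsf T})^{-1}W^{\mathsf T}$ we have
$$V=\mathcal I\big[(sI-A)^{-1}BE^*\big],\qquad \hat C=\mathcal I[YE^*],\qquad \hat X=\mathcal I[E\Phi E^*]. \tag{3.3}$$
The first two formulas follow from Parseval's identity. The third follows by integrating $R^{\mathsf T}E\Phi E^*+E\Phi E^*R=W^{\mathsf T}\Phi E^*+E\Phi W$. These formulas do not use observability, and they show that it is equivalent to $\hat X\succ0$.

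The *gain* of the data is $\gamma_Z(R,W):=\operatorname{tr}\hat C\hat X^{-1}\hat C^{\mathsf T}$. By (3.3),
$$\gamma_Z(R,W)=\mathcal E(Z,D)-\min_F J_Z(F)=\max_{F\neq0}\frac{\langle F,Y\rangle^2}{\langle F\Phi,F\rangle}, \tag{3.4}$$
where $F$ ranges over the functions $\Gamma E$ with $\Gamma\in\mathbb R^{m\times\hat n}$. The minimizer is $F=-\hat C\hat X^{-1}E$.

**Theorem 1.** *Let $\hat B:=\hat X^{-1}(W+\hat C)^{\mathsf T}$ and $\hat A:=R-\hat BW$. The model $\hat{\mathcal M}=\{\hat A,\hat B,\hat C,D\}$ is strictly passive, and*
$$\mathcal W(\hat X,\hat{\mathcal M}):=\begin{bmatrix}-\hat A^{\mathsf T}\hat X-\hat X\hat A&\hat C^{\mathsf T}-\hat X\hat B\\ \hat C-\hat B^{\mathsf T}\hat X&D+D^{\mathsf T}\end{bmatrix}=\begin{bmatrix}-W^{\mathsf T}\\ I\end{bmatrix}\begin{bmatrix}-W&I\end{bmatrix}. \tag{3.5}$$
*Its transfer function satisfies $\hat Z(\lambda)Wz=Z(\lambda)Wz$ whenever $Rz=\lambda z$, and*
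$$\mathcal E(Z,\hat Z)=\mathcal E(Z,D)-\gamma_Z(R,W). \tag{3.6}$$

*Proof.* Substituting (3.2) gives (3.5). Hence $\hat X^{-1}$ solves (2.2) for $\hat{\mathcal M}$, with $\hat K=\hat X^{-1}W^{\mathsf T}$. The closed loop matrix $\hat A-\hat K\hat C=-\hat X^{-1}R^{\mathsf T}\hat X$ is stable. So $\hat{\mathcal M}$ is strictly passive, and
$$G:=\hat H^{-1}=I+F,\qquad F=-\hat C\hat X^{-1}E .$$

From (3.1) and $\hat A+\hat BW=R$ we obtain
$$(Z-\hat Z)W(sI-R)^{-1}=\hat C(sI-\hat A)^{-1}-C(sI-A)^{-1}V .$$
The right side is stable. This gives the interpolation conditions, and it shows that
$$\Psi G^*=(Z-\hat Z)G^*+\hat H$$
is stable, where $\Psi=Z+\hat Z^*$. The determinant of this product has winding number zero, because $\Psi$ has positive definite Hermitian part and $G$ is outer. Thus $\Psi G^*$ is outer.

By (2.5), $J_{\hat Z}(F)=0$. Lemma 2 now gives $\mathcal E(Z,\hat Z)=J_Z(F)$, and (3.6) follows from (3.4). $\square$

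**Remark 1.** The models built from deflating subspaces in [7, 22] satisfy (3.1), (3.5) and $\hat A+\hat BW=R$. They are therefore the special case of Theorem 1 in which the data consist of spectral zeros and their directions.

The part of $Z$ that has not been captured is again a passive system. We call
$$\mathcal M':=\{A',B',C,D\},\qquad A':=A-V\hat X^{-1}W^{\mathsf T}C,\qquad B':=B-V\hat B,$$
the *remainder*, and mark the quantities belonging to it with a prime.

**Theorem 2.** *The remainder has the following properties.*

*(i) It is strictly passive, and $\kappa(\mathcal M')\le\kappa(\mathcal M)$.*

*(ii) For any data $(R_0,W_0)$ there is an $R_{12}$ such that*
$$R_+=\begin{bmatrix}R&R_{12}\\0&R_0\end{bmatrix},\qquad W_+=\begin{bmatrix}W&W_0\end{bmatrix}$$
*are data with a block diagonal Pick matrix, and*
$$\gamma_Z(R_+,W_+)=\gamma_Z(R,W)+\gamma_{Z'}(R_0,W_0). \tag{3.7}$$

*(iii) Any block upper triangular data with leading part $(R,W)$ are similar to data obtained as in (ii).*

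*Proof.* (i) By (2.2),
$$(sI-A)^{-1}KH^*=(sI-A)^{-1}B+P(-sI-A^{\mathsf T})^{-1}C^{\mathsf T}.$$
Together with (3.3), this shows that $(sI-A)^{-1}K$ and $EH$ have the joint Gram matrix $\left[\begin{smallmatrix}P&V\\V^{\mathsf T}&\hat X\end{smallmatrix}\right]$. With $P_0:=V\hat X^{-1}V^{\mathsf T}$ and $P':=P-P_0$ we therefore have $0\preceq P'\preceq P$.

Put $L=V\hat X^{-1}W^{\mathsf T}$ and $B_0=B-P_0C^{\mathsf T}=K+P'C^{\mathsf T}$. Equations (3.1) and (3.2) give
$$AP_0+P_0A^{\mathsf T}=LL^{\mathsf T}-B_0L^{\mathsf T}-LB_0^{\mathsf T}.$$
Moreover $A'=A-LC$ and $K':=B'-P'C^{\mathsf T}=K-L$. Subtracting the last display from (2.2) yields
$$A'P'+P'A'^{\mathsf T}+K'K'^{\mathsf T}=0,\qquad A'-K'C=A_c .$$
So $\mathcal M'$ is strictly passive. It has the same $\Sigma$ as $\mathcal M$, and $P'\preceq P$ gives the bound on $\kappa$.

(ii) Substitute $V_+=[V\ \ V_0]$ and $\hat X_+=\operatorname{diag}(\hat X,X_0)$ into (3.1) and (3.2) for $(R_+,W_+)$. The off-diagonal block of (3.2) reads
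$$\hat XR_{12}=W^{\mathsf T}CV_0+(W+\hat C)^{\mathsf T}W_0 . \tag{3.8}$$
Given (3.8), the remaining new blocks are exactly (3.1) and (3.2) for $\mathcal M'$ and $(R_0,W_0)$, with unknowns $V_0$ and $X_0$. We solve these first and then define $R_{12}$ by (3.8). Then $\hat X_+\succ0$, and (3.7) follows.

(iii) A similarity of the data acts on the Pick matrix by congruence. A unit block upper triangular similarity therefore makes the Pick matrix block diagonal, and the computation in (ii) applies. $\square$

## 4 One interpolation point against $k$ points

The gain of a single point $\lambda$ with direction $r\neq0$ is
$$g_Z(\lambda,r):=\frac{2x\,\|Y(\lambda)r\|^2}{r^{\mathsf H}\big(Z(\lambda)+Z(\lambda)^{\mathsf H}\big)r},\qquad g(Z):=\sup_{\lambda,r}g_Z(\lambda,r).$$
The substitution $u=(I+Y(\lambda))r$ shows that
$$\max_r g_Z(\lambda,r)=\frac{2x\|S(\lambda)\|^2}{1-\|S(\lambda)\|^2}. \tag{4.1}$$
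This tends to zero as $x\to0$ or $|\lambda|\to\infty$, so the supremum is attained. We put
$$\ell_k:=\min\{k,\log(e\kappa)\}.$$

We first need a Bernstein-type inequality whose constants do not depend on $m$. Its scalar versions are due to Peller [20] and Pekarskii [19]. The weighted Hankel operator behind the proof appears in [13].

**Lemma 4.** *Let $U$ be real rational, stable and strictly proper, with $\|U(\lambda)\|\le a/\sqrt x+b/x$. Then for $Q\in\mathcal R_k$ with Hankel norm $\|Q\|_{\rm H}$,*
$$|\langle U,Q\rangle|\le6\big(a\sqrt{\pi k}\,\|Q\|_2+bk\|Q\|_{\rm H}\big). \tag{4.2}$$
*If $T\in\mathcal R_k$ and $\Pi$ is either $T^*T$ or $TT^*$, then*
$$|\mathcal I\operatorname{tr}(U+U^*)\Pi|\le12\big(a\sqrt{\pi k}\,\|T\|_\infty\|T\|_2+bk\|T\|_\infty^2\big). \tag{4.3}$$

*Proof.* Parseval's identity and $\int_0^\infty x^2t^3e^{-2xt}dx=\tfrac14$ give
$$\langle U,Q\rangle=-4\int_0^\infty x^2\,\mathcal I\operatorname{tr}\big[U(x+\cdot)\,Q^{(3)}(x+\cdot)^{\mathsf H}\big]\,dx .$$
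Hence $|\langle U,Q\rangle|\le4(aI_{3/2}+bI_1)$, where
$$I_\nu:=\int_0^\infty x^\nu\,\mathcal I\|Q^{(3)}(x+\cdot)\|_{\rm nuc}\,dx$$
and $\|\cdot\|_{\rm nuc}$ is the nuclear norm.

For a minimal realization $Q=C_Q(sI-A_Q)^{-1}B_Q$ we have
$$\|Q^{(3)}(\lambda)\|_{\rm nuc}\le6\,\|C_Q(\lambda I-A_Q)^{-2}\|_F\,\|(\lambda I-A_Q)^{-2}B_Q\|_F .$$
Let $P_\nu$ and $O_\nu$ be the controllability and observability Gramians, formed with the time weight $t^{1-\nu}$. For $\nu\in\{1,\tfrac32\}$ we have $\int_0^\infty x^\nu t^2e^{-2xt}dx\le\tfrac14t^{1-\nu}$. Cauchy–Schwarz and Parseval therefore give
$$I_\nu\le\tfrac32\sqrt{\operatorname{tr}P_\nu\operatorname{tr}O_\nu}.$$

For each $\nu$ choose coordinates in which $P_\nu=O_\nu$. Then $\operatorname{tr}P_1$ is the sum of the Hankel singular values, which is at most $k\|Q\|_{\rm H}$. If $q$ is the impulse response of $Q$, then
$$(\operatorname{tr}P_{3/2})^2\le k\operatorname{tr}P_{3/2}O_{3/2}=k\int_0^\infty\!\!\int_0^\infty\frac{\|q(t+u)\|_F^2}{\sqrt{tu}}\,dt\,du=\pi k\|Q\|_2^2 .$$
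This proves (4.2).

For (4.3), write $\Pi=Q+Q^*$ with $Q\in\mathcal R_k$. The integral equals $2\langle U,Q\rangle$. Moreover $\|Q\|_2\le\|T\|_\infty\|T\|_2$ and $\|Q\|_{\rm H}\le\|\Pi\|_\infty=\|T\|_\infty^2$. $\square$

Lemma 4 bounds $\langle F,Y\rangle$ by unweighted norms of $F$, whereas (3.4) calls for the norm with weight $\Phi$. Near the boundary of passivity, $F$ can be very large where $\Phi$ is small. We remove these large values with an outer multiplier of the same degree, and show that this costs only a factor $\ell_k$.

**Theorem 3.** *There is an absolute constant $c\ge1$ such that, for every strictly passive model and every $F\in\mathcal R_k$,*
$$\langle F,Y\rangle^2\le c\,k\,\ell_k\,g(Z)\,\langle F\Phi,F\rangle .$$
*In particular, all data of order at most $k$ satisfy $\gamma_Z(R,W)\le ck\ell_k\,g(Z)$.*

*Proof.* Write $g=g(Z)$. We may assume $g>0$ and $F\ne0$, and we scale $F$ so that $\langle F\Phi,F\rangle=kg$. The definition of $g$ gives $\|Y(\lambda)\|^2\le\frac g{2x}(1+2\|Y(\lambda)\|)$, whence
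$$\|Y(\lambda)\|\le\sqrt{\frac g{2x}}+\frac gx . \tag{4.4}$$

Let $F=M^{-1}N$ be the normalized left coprime factorization with $M(\infty)=I$, see [24]. Since $F$ is stable, $M$ is outer. Both $N$ and $I-M$ belong to $\mathcal R_k$, and
$$MM^*+NN^*=I,\qquad M^*M=(I+FF^*)^{-1}.$$
Define
$$\varphi:=\log\det(I+FF^*)=-2\log|\det M|,\qquad \Lambda:=\mathcal I\varphi .$$

*Step 1: $\|N\|_2^2\lesssim kg$.* On the axis $N^*N\preceq F^*F$, and $\|N\|_\infty\le1$. By (4.3) and (4.4),
$$\|N\|_2^2=\mathcal I\operatorname{tr}\Phi N^*N-\mathcal I\operatorname{tr}(Y+Y^*)N^*N\lesssim kg+\sqrt{kg}\,\|N\|_2 .$$
The claim follows.

*Step 2: $\Lambda\lesssim k\cdot kg$.* The functions $\omega\mapsto\log|i\omega-z|$, $z\in\mathbb C$, have uniformly bounded mean oscillation, since they are averages of translates of $\log|\omega|$; see [12]. As $\det M$ has at most $k$ zeros and $k$ poles, $\|\varphi\|_{\rm BMO}\lesssim k$. The same bound then holds for $\psi:=\max\{\varphi-1,0\}$. Also,
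$$\min\{\varphi,1\}\le2(1-e^{-\varphi})=2\big(1-\det(I-NN^*)\big)\le2\operatorname{tr}NN^*.$$
By Step 1, $\mathcal I\min\{\varphi,1\}\lesssim kg$. In particular, the open set $\Omega=\{\omega:\varphi(i\omega)>1\}$ has measure $|\Omega|\lesssim kg$.

Take the maximal dyadic intervals in which $\Omega$ has density greater than $1/4$. They are disjoint, cover $\Omega$, and have total length at most $4|\Omega|$. By maximality, $\Omega$ has density at most $1/2$ in each of them. Thus $\psi$ vanishes on at least half of each interval, and its mean there is at most $2\|\psi\|_{\rm BMO}$. Summation gives $\mathcal I\psi\lesssim k|\Omega|$. Since $\varphi=\psi+\min\{\varphi,1\}$, the claim follows.

*Step 3: $\Lambda\lesssim\log(e\kappa)\cdot kg$.* Let $x_0=32g$. For $x\ge x_0$, (4.4) gives $\mathcal P\Phi\succeq\frac12I$, so $\|\mathcal P(\Phi^{-1})\|\le2\kappa^2$ by Lemma 3. For $x<x_0$, the Poisson kernel at $x+i\omega$ is at most $x_0/x$ times the one at $x_0+i\omega$. Hence, for all $\lambda$,
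$$\|\mathcal P(\Phi^{-1})(\lambda)\|\le2\kappa^2(1+x_0/x).$$

Write $\Phi^{-1}=I+U_0+U_0^*$ with $U_0$ stable and strictly proper. By Cauchy's formula, $dU_0/d\lambda=-\mathcal I[\Phi^{-1}/(\lambda-i\omega)^2]$. Since $\Phi^{-1}\succ0$, Cauchy–Schwarz gives
$$\Big\|\frac{dU_0}{d\lambda}\Big\|\le\frac{\|\mathcal P(\Phi^{-1})(\lambda)\|}{2x}\le\kappa^2\Big(\frac1x+\frac{x_0}{x^2}\Big).$$
Therefore $U(s):=U_0(s)-U_0(s+x_0)$ satisfies $\|U(\lambda)\|\le2\kappa^2x_0/x$. On the axis,
$$\Phi^{-1}=\mathcal P(\Phi^{-1})(x_0+\cdot)+U+U^* .$$
By (4.3) with $a=0$ and Step 1, we obtain $\mathcal I\operatorname{tr}\Phi^{-1}N^*N\lesssim\kappa^2kg$.

Let $f_i$ be the singular values of $F(i\omega)$. The matrix $N_1=(I+FF^*)^{-1/2}F$ satisfies $N_1^{\mathsf H}N_1=N^*N$. By Cauchy–Schwarz,
$$\mathcal I\sum_i\frac{f_i^2}{\sqrt{1+f_i^2}}=\mathcal I\operatorname{tr}FN_1^{\mathsf H}\le\langle F\Phi,F\rangle^{1/2}\big(\mathcal I\operatorname{tr}\Phi^{-1}N^*N\big)^{1/2}\lesssim\kappa\,kg .$$
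For every $f\ge0$,
$$\log(1+f^2)\le4\log(e\kappa)\,\frac{f^2}{1+f^2}+\frac4\kappa\,\frac{f^2}{\sqrt{1+f^2}} .$$
This is clear for $f\le1$. For $f>1$ it follows from $\log y\le\log\kappa+y/\kappa$ with $y=\sqrt{1+f^2}$. We sum over the $f_i$ and integrate. Since $\mathcal I\sum_i f_i^2/(1+f_i^2)=\|N\|_2^2$, the claim follows.

*Step 4: conclusion.* Steps 2 and 3 give $\Lambda\lesssim\ell_kkg$. Put $T=I-M$, so that $\|T\|_\infty\le2$ and $TT^*=T+T^*-NN^*$. By (2.1),
$$\|T\|_2^2\le2\,\mathcal I\operatorname{Re}\operatorname{tr}T=\Lambda .$$
Then (4.3) and (4.4) yield
$$\mathcal I\operatorname{tr}\Phi TT^*\lesssim\Lambda+\sqrt{kg\Lambda}+kg\lesssim\ell_kkg .$$

Now split $F=N+TF$. By (4.2) and Step 1, $|\langle N,Y\rangle|\lesssim kg$. The function $TF(I+Y)$ is stable and $O(s^{-2})$, so its integral vanishes. Therefore
$$|\langle TF,Y\rangle|=|\mathcal I\operatorname{tr}F\Phi T|\le\langle F\Phi,F\rangle^{1/2}\big(\mathcal I\operatorname{tr}\Phi TT^*\big)^{1/2}\lesssim\sqrt{\ell_k}\,kg .$$
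Altogether $\langle F,Y\rangle^2\lesssim\ell_k(kg)^2$, which is the first assertion. The second follows from (3.4). $\square$

**Remark 2.** For a pure delay $S(s)=e^{-s}$, the counterpart of the bound with $\ell_k=k$ is the inequality $|f(0)|\le2k\|f\|_{L_2[0,1]}$ of Kós [15]. It holds for sums of $k$ exponentials whose exponents have nonnegative real part; see also [10].

## 5 Choosing the interpolation points

Fix $\tau\in(0,1]$. Start from any data of order $n_0$. The data may be empty, in which case $\hat Z_0=D$ and the remainder is $\mathcal M$. Then repeat the following steps.

1. Let $Z'$ be the current remainder. Choose $(\lambda,r)$ with $g_{Z'}(\lambda,r)\ge\tau\,g(Z')$, taking $r$ real if $\lambda$ is real.
2. For real $\lambda$ put $(R_0,W_0)=(\lambda,r)$. Otherwise put
$$R_0=\begin{bmatrix}\operatorname{Re}\lambda&\operatorname{Im}\lambda\\-\operatorname{Im}\lambda&\operatorname{Re}\lambda\end{bmatrix},\qquad W_0=\begin{bmatrix}\operatorname{Re}r&\operatorname{Im}r\end{bmatrix}.$$
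3. Extend the data as in Theorem 2(ii).

Let $\hat Z_j$ be the interpolant of Theorem 1 after $j$ steps. Each step adds one diagonal block to the Pick matrix, so the procedure is a block Cholesky factorization with pivoting. It differs from the one in [7] in two ways. Every point of the right half plane is a candidate, and candidates are ranked by the ratio of the squared residual to the pivot.

**Theorem 4.** *Let $\mathcal M$ be strictly passive, and let $c$ be the constant of Theorem 3. Each $\hat Z_j$ is a real, strictly passive tangential interpolant of $Z$ of order at most $n_0+2j$. For all $j\ge0$ and all $k\ge1$,*
$$\mathcal E(Z,\hat Z_j)\le\mathcal E_k(Z)+\exp\Big(-\frac{\tau j}{c\,k\,\ell_k}\Big)\,\mathcal E(Z,\hat Z_0),\qquad \ell_k=\min\{k,\log(e\kappa(\mathcal M))\}.$$
*In particular, $\mathcal E(Z,\hat Z_j)\le\mathcal E_k(Z)+\delta\,\mathcal E(Z,\hat Z_0)$ as soon as $j\ge c\tau^{-1}k^2\log(1/\delta)$.*

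*Proof.* The first assertion is Theorem 1. Write $e_j=\mathcal E(Z,\hat Z_j)$, and let $(R,W)$ and $Z'$ be the data and the remainder after $j$ steps.

We first bound the progress of one step. The new block has an eigenvector $z$ with $R_0z=\lambda z$ and $W_0z=r$. Equations (3.1) and (3.2) for the remainder give
$$CV_0z=Y'(\lambda)r,\qquad 2x\,z^{\mathsf H}X_0z=r^{\mathsf H}\big(Z'(\lambda)+Z'(\lambda)^{\mathsf H}\big)r .$$
By (3.6) and (3.7),
$$e_j-e_{j+1}=\gamma_{Z'}(R_0,W_0)\ge\frac{\|CV_0z\|^2}{z^{\mathsf H}X_0z}=g_{Z'}(\lambda,r)\ge\tau g(Z'). \tag{5.1}$$

Next let $F\in\mathcal R_k$. Write it minimally as $F=\Gamma(sI+R_1^{\mathsf T})^{-1}W_1^{\mathsf T}$, and suppose first that $R$ and $R_1$ have disjoint spectra. Then
$$R_+=\operatorname{diag}(R,R_1),\qquad W_+=[W\ \ W_1]$$
are data, and (3.4) gives $\gamma_Z(R_+,W_+)\ge\mathcal E(Z,D)-J_Z(F)$.

By Theorem 2(iii), this gain equals $\gamma_Z(R,W)$ plus the gain of some data of order at most $k$ for $Z'$. We apply Theorem 3 to $Z'$, using $\kappa(\mathcal M')\le\kappa(\mathcal M)$. With (3.6) we obtain
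$$e_j-J_Z(F)\le ck\ell_k\,g(Z'). \tag{5.2}$$
If the spectra meet, apply (5.2) to $F(s+\epsilon)$ and let $\epsilon\downarrow0$. So (5.2) holds for all $F\in\mathcal R_k$.

By Lemma 2, the infimum of $J_Z$ over $\mathcal R_k$ is at most $\mathcal E_k(Z)$. Combining (5.1) and (5.2) gives
$$e_{j+1}-\mathcal E_k(Z)\le\Big(1-\frac\tau{ck\ell_k}\Big)\big(e_j-\mathcal E_k(Z)\big),$$
and the theorem follows by induction. $\square$

**Remark 3.** The procedure needs only the transfer function. With $T(s)=(\hat C-Y(s)W)(sI-R)^{-1}\hat X^{-1}$, which equals $C(sI-A)^{-1}V\hat X^{-1}$, the remainder is
$$Y'=(I+TW^{\mathsf T})^{-1}\big(Y-T(W+\hat C)^{\mathsf T}\big).$$
Derivatives of $Z$ enter only if a point is repeated. The Riccati equation (2.2) is used in the analysis alone.

**Remark 4.** The search in step 1 can be carried out on shifted systems. The function $h(x)=\|S'(x+\cdot)\|_\infty$ is nonincreasing. By (4.1), restricting the shift $x$ to integer powers of two therefore still allows $\tau=1/2$. For each shift, the maximizing frequencies are the imaginary zeros of the para-Hermitian function
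$$h(x)^2I-S'(x-s)^{\mathsf T}S'(x+s).$$

## 6 Parameterized interpolants

In this section we drop the normalization of $D$. Following [7, 17], let
$$\mathcal M_\xi:=\{A+\tfrac\xi2I,\,B,\,C,\,D-\tfrac\xi2I\},\qquad Z_\xi(s)=Z(s-\tfrac\xi2)-\tfrac\xi2I,$$
and let $\Xi$ be the supremum of the $\xi$ for which $\mathcal M_\xi$ is strictly passive.

The passivity radius of a model is the norm of the smallest perturbation of its coefficients that destroys passivity. We use one fact from [7, 17]. If $X\succ0$ and $\mathcal W(X,\mathcal M)\succeq\xi\operatorname{diag}(X,I)$, then the port-Hamiltonian realization in which $X$ becomes the identity has passivity radius at least $\xi/2$.

One would like to take $\xi$ close to $\Xi$. There $\mathcal M_\xi$ is about to lose strict passivity, so a useful estimate must not depend on the margin.

**Theorem 5.** *Let $\mathcal M$ be strictly passive and $0<\xi<\Xi$. Apply $j$ steps of the procedure to $\mathcal M_\xi$, starting from empty data. Undo the normalization and the shift to obtain $\hat{\mathcal M}$, with transfer function $\hat Z$.*

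*(i) The model $\hat{\mathcal M}$ has a port-Hamiltonian realization with passivity radius at least $\xi/2$.*

*(ii) For every $k\ge1$ and every real $\tilde Z$ of degree at most $k$ for which $\tilde Z_\xi$ is strictly passive,*
$$\mathcal E(Z_\xi,\hat Z_\xi)\le\mathcal E(Z_\xi,\tilde Z_\xi)+e^{-\tau j/(ck^2)}\,\mathcal E(Z_\xi,D-\tfrac\xi2I).$$

*(iii) Put $D_0=(D+D^{\mathsf T}-\xi I)^{1/2}$ and $S=I-D_0(Z+D^{\mathsf T}-\xi I)^{-1}D_0$, and define $\hat S$ in the same way from $\hat Z$. Then*
$$\|S-\hat S\|_\infty^2\le\frac5{2\xi}\,\mathcal E(Z_\xi,\hat Z_\xi).$$

*Proof.* By (3.5), $\mathcal W(\hat X,\hat{\mathcal M}_\xi)\succeq0$. Part (i) follows from
$$\mathcal W(\hat X,\hat{\mathcal M})=\mathcal W(\hat X,\hat{\mathcal M}_\xi)+\xi\operatorname{diag}(\hat X,I).$$
Part (ii) is Theorem 4 with $\ell_k\le k$.

For (iii), the normalized scattering function of $Z_\xi$ is $S(s-\xi/2)$. Apply Lemma 1 and the Hardy space estimate $\|F(\lambda)\|^2\le\|F\|_2^2/(2x)$ with $x=\xi/2$. $\square$

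## 7 Examples

### 7.1 A Butterworth network

The first example shows that the factor $k\ell_k$ in Theorem 4 has the right order for every size of the margin.

**Theorem 6.** *Let $1\le q\le k$ be integers and $p=\lfloor kq/266\rfloor$. There is a strictly passive model with $p+1$ ports and $\log(e\kappa)\le6q$ for which the procedure with $\tau=1$, started from empty data, gives*
$$\mathcal E(Z,\hat Z_p)\ge\mathcal E_k(Z)+\tfrac13\,\mathcal E(Z,D).$$

*Proof.* A scalar scattering function $S$ corresponds to $z=\frac12+S/(1-S)$, and
$$\mathcal E(z,\tfrac12)=-\mathcal I\log(1-|S|^2).$$
Let $f$ be the stable all-pole filter of degree $k$ with $|f(i\omega)|^{-2}=1+(\omega/k)^{2k}$. Let $z_0$ correspond to $S_0=\rho f$, where $\rho^2=1-e^{-q}$.

For $|\omega|\le k/3$ we have $1-|S_0|^2\le e^{-q}+9^{-k}\le e^{-q/2}$. Hence
$$\varepsilon_0:=\mathcal E(z_0,\tfrac12)\ge\frac{kq}{6\pi}\ge14p .$$

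No single point gains much of this error. For $x\le2k$, the set $\{|\omega|\ge2k\}$ has harmonic measure at least $\frac2\pi\arctan\frac x{2k}\ge\frac x{4k}$, and on it $|f|^2\le4^{-k}$. Thus $|f(\lambda)|^2\le2^{-x/2}$, and (4.1) is at most $2x/(2^{x/2}-1)\le4/\log2$. For $x\ge2k$ we have $|f(\lambda)|\le(k/x)^k$, and (4.1) is at most $4/3$. So $g(z_0)<6$.

For $i=1,\dots,p$ let $z_i$ correspond to $S_i=a_i/(2(s+a_i))$. Then
$$\varepsilon_i:=\mathcal E(z_i,\tfrac12)=(1-\sqrt3/2)\,a_i .$$
The point $\lambda=\sqrt3a_i/2$ has gain $\varepsilon_i$, and by (5.1) no point can gain more. So $g(z_i)=\varepsilon_i$. Choose the $a_i$ so that the $\varepsilon_i$ are distinct numbers in $(6,7)$.

Let $Z=\operatorname{diag}(z_0,\dots,z_p)$. Both $\|\Phi\|_\infty$ and $\|\Phi^{-1}\|_\infty$ are at most $(1+\rho)/(1-\rho)\le4e^q$. By (2.3), $\log(e\kappa)\le6q$.

For a diagonal system, $g_Z(\lambda,r)$ is a weighted mean of the gains of the ports. The maximizing direction is therefore the port with the largest $\varepsilon_i$, $i\ge1$. That step removes the whole error of this port and leaves the other ports unchanged. After $p$ such steps, $\mathcal E(Z,\hat Z_p)=\varepsilon_0$.

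On the other hand, the model $\operatorname{diag}(z_0,\frac12I)$ has degree $k$, so $\mathcal E_k(Z)\le7p\le\varepsilon_0/2$. Finally, $\mathcal E(Z,D)\le\varepsilon_0+7p\le\frac32\varepsilon_0$. $\square$

The system $z_0$ alone shows that Theorem 3 is sharp already for one port. Its $k$ spectral zeros together gain $\varepsilon_0\ge kq/(6\pi)$, while each single point gains less than $6$.

### 7.2 Clustered spectral zeros

The second example shows why the points cannot be confined to the spectral zeros of $Z$. Let $Z_0=\frac12+1/(s+1)$, so that $\Phi_0\ge1$ and $\mathcal E(Z_0,\frac12)=2-\sqrt3$. Let $Z$ be the interpolant of $Z_0$ from Theorem 1, with $R$ a Jordan block of order $n$ and eigenvalue $\epsilon>0$. All spectral zeros of $Z$ in the right half plane are then equal to $\epsilon$.

The space in (3.4) is spanned by the first $n$ Laguerre functions with pole $-\epsilon$. These functions are complete, so $\mathcal E(Z_0,Z)\to0$ as $n\to\infty$. By (2.4) and (3.6),
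$$\mathcal E_1(Z)\to0,\qquad \mathcal E(Z,\tfrac12)\to2-\sqrt3 .$$

Any $k\le n$ spectral zeros have the same gain for $Z$ as for $Z_0$. In the time domain the orthonormal Laguerre functions are bounded by $\sqrt{2\epsilon}$, and the impulse response $e^{-t}$ has integral one. By (3.4), this gain is at most $2k\epsilon$.

Given $k$ and $\delta\in(0,1)$, choose first $\epsilon$ small and then $n$ large. Every unshifted spectral zero model of order at most $k$ then keeps at least the fraction $1-\delta$ of the initial error, although $\mathcal E_1(Z)\le\delta\,\mathcal E(Z,\frac12)$. By Theorem 4, the greedy procedure reaches the fraction $2\delta$ in $O(\log(1/\delta))$ steps.

## 8 Concluding remarks

Cholesky pivoting gives near-optimal passive reduced models once the candidates range over the right half plane and are ranked by their gain. In the mismatch entropy, the resulting nested interpolants match every strictly passive model of order $k$, up to a term that decays geometrically on a scale of $k\min\{k,\log(e\kappa)\}$ steps. This scale is sharp, and the guarantee carries over to models with a prescribed passivity radius.

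The results have three limits. The comparison with the best model is made in the mismatch entropy, and Theorem 5(iii) does not assert near-optimality in the $H_\infty$ norm. Theorem 4 counts interpolation steps and not the cost of the search within each step. Finally, we have not optimized the constant $c$, and we have not shown that the factor $\log(1/\delta)$ must multiply $k\ell_k$.
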